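\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\norm#1{\lVert#1\rVert}
\def\bX{\mathbf X}\def\by{\mathbf y}\def\bw{\mathbf w}\def\bP{\mathbf P}
\def\ccS{\mathscr S}\def\cE{\mathcal E}\def\cD{\mathcal D}
\def\bbR{\mathbb R}\def\bbE{\mathbb E}\def\pr{\mathbb P}
\def\Gap{{\sf Gap}}\def\sH{{\sf H}}\def\hb{\widehat\beta}
\def\xmax{x_{\sf max}}\def\bmax{b_{\sf max}}

\title{A Sharp Threshold for the Mixing Time of\\ Private Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Wang and Tewari sample the exponential mechanism for best subset selection with a double swap Metropolis--Hastings chain. They state a mixing time of $O(ps^2n\varepsilon)$ under a margin condition, a sparse Riesz condition and a correlation assumption. We determine how far this guarantee can be improved. The answer changes when the condition number $\kappa$ of the design on $2s$ features crosses $3$. For $\kappa<3$ the correlation assumption is unnecessary, and the worst-case mixing time has exact order $ps\log\min\{s,\log(n\varepsilon)\}$. For $\kappa>3$ the worst-case mixing time is exponential, and we compute the leading constant in the exponent for every $\kappa$. Random initialization does not move the threshold: for each $\kappa>3$ there is a design on which the chain settles on a model that misses half of the active features. These examples satisfy the correlation assumption as originally stated, which therefore needs a correction.
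\end{abstract}

\section{Introduction}

We study the time needed to select a sparse regression model privately by Markov chain Monte Carlo (MCMC). The data follow
\begin{equation}\label{eq:model}
\by=\bX\beta+\bw,
\end{equation}
where $\bX\in\bbR^{n\times p}$ is fixed and $\bw$ has independent, centered, $\sigma$-sub-Gaussian entries. The target is the support $\gamma^*$ of $\beta$, whose size $s$ is known. Throughout, $p\ge\max\{2s,4\}$.

\citet{roy} show that the exponential mechanism \citep{mt}, scored by the residual sum of squares, returns $\gamma^*$ under a margin condition. They sample it with a chain that exchanges one selected feature for one unselected feature. Their bound on the $\eta$-mixing time is $O(ps^2\{n\varepsilon+\log(1/\eta)\})$, and it requires a further assumption on the correlation between active and spurious features. They leave open how the chain behaves without that assumption, and their bound has no matching lower bound.

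Let $\kappa$ be the ratio of the upper and lower eigenvalue bounds for Gram matrices of $2s$ columns of $\bX$. Under the margin condition, our contributions are as follows.
\begin{enumerate}
\item For $\kappa<3$, with no correlation assumption, the spectral gap is $(1+o(1))/\{s(p-s)\}$ and the mixing time is
\[
O\big(ps\,[\log\min\{s,\log(n\varepsilon)\}+\log(1/\eta)]\big).
\]
Both terms are necessary, including the iterated logarithm (Theorems \ref{thm:fast} and \ref{thm:loglog}).
\item For $\kappa>3$, the worst-case mixing time is $\exp\{(\sH(\kappa)+o(1))\Lambda\}$. Here $\Lambda$ is the signal energy in the units of the mechanism, and $\sH$ is an explicit function that is positive exactly when $\kappa>3$. No sampler that exchanges $o(s)$ features per step has a smaller exponent (Theorems \ref{thm:upper} and \ref{thm:slow}(a)).
\item For every $\kappa>3$ there is a design on which a chain with a uniformly random start quickly reaches one particular wrong model and is trapped near it for exponentially long (Theorem \ref{thm:slow}(b)).
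\end{enumerate}

\subsection{Comparison with Prior Related Works}

Table \ref{tab} compares our results with the bound of \citet{roy}, the best one we know for this chain in this setting. Their proof adapts the canonical paths of \citet{ywj}. \citet{cz} give sharper spectral gap bounds for strongly unimodal discrete targets, and our gap estimate is of that type. The usual conversion of a gap into a mixing time costs a factor $\log(1/\min\pi)$, which is linear in $n\varepsilon$. We avoid this conversion.

The value $\kappa=3$ corresponds to a restricted isometry constant $\delta_{2s}=1/2$. \citet{jtd} proved that a deterministic one-swap method recovers sparse signals essentially up to this constant, so the existence of an improving swap below the threshold should be credited to them. What is new here is that the constant is sharp for the sampler, together with the mixing time on each side. Other analyses of swap search include \citet{vb}, \citet{gz} and \citet{as}. \citet{csz} study a Metropolis chain for binary signals under Gaussian designs. \citet{zsl} found a sharp constant $1/2$ for a different landscape, that of rank-one matrix sensing.

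Our proofs borrow three general ideas: the link between energy barriers and spectral gaps \citep{hs}, the quadratic majorant behind hard thresholding \citep{bd}, and exponential tilting of a transition matrix \citep{gil}. Later work on private support recovery uses integer programming \citep{pbm} or stability certificates \citep{gc} in place of MCMC.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Mixing time of the double swap chain under the margin condition, for $\eta=1/4$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Design condition & Upper bound & Matching example\\
\hline\hline
\citet{roy} & correlation assumption & $O(ps^2n\varepsilon)$ & no\\
\hline
This paper & $\kappa<3$ & $O(ps\log\min\{s,\log(n\varepsilon)\})$ & yes\\
This paper & $\kappa>3$ & $\exp\{(\sH(\kappa)+o(1))\Lambda\}$ & yes\\
\hline
\end{tabular}
\end{table}

\section{Private Best Subset Selection}

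\subsection{Exponential Mechanism and Identifiability Margin}

Let $\ccS$ be the family of $s$-element subsets of $[p]$, and let $\Phi_\gamma$ be the projection onto the columns of $\bX$ indexed by $\gamma$. Write $\beta_{\min}$ and $\beta_{\max}$ for the extreme values of $|\beta_j|$ on $\gamma^*$.

\begin{assumption}\label{as:bdd}
We have $|y_i|\le r$, $|X_{ij}|\le\xmax$, $\norm\beta_1\le\bmax$ and $s\log p\le n$.
\end{assumption}

\begin{assumption}\label{as:src}
For $|\gamma|\le2s$, the eigenvalues of $\bX_\gamma^\top\bX_\gamma/n$ lie in $[\kappa_-,\kappa_+]$, where $\kappa_->0$. We set $\kappa=\kappa_+/\kappa_-$.
\end{assumption}

\citet{roy} state the second assumption for $s$ columns. They use it for unions of two models when they bound the residualized covariance from below, so we state it for $2s$ columns.

Fix $K\ge\sqrt s\,(\kappa\bmax+8\sigma\xmax/\kappa_-)$ and let $\Delta_K=(r+\xmax K)^2$. Their $\varepsilon$-differentially private mechanism draws $\gamma\in\ccS$ from
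\[
\pi(\gamma)\propto\exp\Big\{-\frac{\varepsilon}{\Delta_K}\min_{\norm\theta_1\le K}\norm{\by-\bX_\gamma\theta}_2^2\Big\}.
\]
The margin condition, with constant $\varrho$, is
\begin{equation}\label{eq:margin}
\mathfrak m_*:=\min_{\gamma\in\ccS\setminus\{\gamma^*\}}\frac{\norm{(I-\Phi_\gamma)\bX\beta}_2^2}{n|\gamma\setminus\gamma^*|}
\ \ge\ \varrho\max\Big\{\sigma^2,\frac{\Delta_K}{\varepsilon}\Big\}\frac{\log p}{n}.
\end{equation}
Assumption \ref{as:src} gives $\kappa_-\beta_{\min}^2\le\mathfrak m_*\le\kappa_+\beta_{\min}^2$. We will use the quantities
\[
N=s(p-s),\qquad \vartheta=\frac{n\varepsilon\kappa_+}{\Delta_K},\qquad
\Lambda=\vartheta\norm\beta_2^2,\qquad R=\frac{\beta_{\max}}{\beta_{\min}}.
\]

\subsection{The Double Swap Chain}

From $\gamma$, the chain proposes one of the $N$ neighbors $\gamma'=\gamma\cup\{j\}\setminus\{i\}$, with $i\in\gamma$ and $j\notin\gamma$, uniformly at random. It accepts with probability $\min\{1,\pi(\gamma')/\pi(\gamma)\}$. Let $\bP$ be its transition matrix and $\Gap$ be one minus the second largest eigenvalue. The mixing time $\tau_\eta$ is the least $t$ with $\max_\gamma\norm{\bP^t(\gamma,\cdot)-\pi}_{\sf TV}\le\eta$.

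The correlation assumption of \citet[Assumption 3]{roy} asks that for each $\gamma\ne\gamma^*$, \emph{some} $i\notin\gamma\cup\gamma^*$ satisfy
\begin{equation}\label{eq:corr}
\max_{j\in\gamma^*\setminus\gamma}\frac{|\bX_j^\top(I-\Phi_\gamma)\bX_i|}{\norm{(I-\Phi_\gamma)\bX_i}_2}\le\frac{\sqrt{C_0\sigma^2\log p}}{\bmax},
\end{equation}
where $C_0$ is a constant.

All of our examples use the following regime. The parameters $\varepsilon,\sigma>0$ are fixed, the noise is any centered independent noise with $|w_i|\le\sigma$, and $(n,p,s)$ is any sequence such that
\begin{equation}\label{eq:regime}
s\to\infty\text{ is even},\qquad n\text{ is a power of two},\qquad n\le p,\qquad s\log p\le n^{1/5}.
\end{equation}

\begin{definition}
A sequence of instances $(\bX,\beta)$ is $\kappa$-regular if Assumptions \ref{as:bdd} and \ref{as:src} hold with $\kappa_+=\bmax=1$, $\kappa_-=1/\kappa$ and constant $r,\xmax$; $K$ takes its smallest allowed value; \eqref{eq:margin} holds with $\varrho\to\infty$; and the correlation assumption holds with left side zero in \eqref{eq:corr}.
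\end{definition}

\section{Rapid Mixing below the Threshold}

\begin{theorem}[Rapid mixing]\label{thm:fast}
Let Assumptions \ref{as:bdd} and \ref{as:src} hold with $\kappa<3$. There are constants $\varrho_0,C$, depending only on $\kappa$, with the following property. If \eqref{eq:margin} holds with $\varrho\ge\varrho_0$, then with probability at least $1-6p^{-2}$ we have $\pi(\gamma^*)\ge1-p^{-2}$, $|N\cdot\Gap-1|\le p^{-2}$, and, for all $\eta\in(0,1/4]$,
\[
(N-2)\log\frac1{2\eta}\ \le\ \tau_\eta\ \le\ CN\Big[\log\min\{s,\log(eR)\}+\log\frac1\eta\Big].
\]
\end{theorem}

When the active coefficients have comparable sizes, the mixing time is therefore $\Theta(ps\log(1/\eta))$ on \emph{every} instance. In general, $\vartheta\beta_{\min}^2\ge1$ and $\kappa_-\le\xmax^2$ give $R^2\le\vartheta\bmax^2\le n\varepsilon$, which yields the bound in the introduction. The theorem allows constant correlations between active and spurious features. For example, the features may be correlated in disjoint pairs at any fixed level below $1/2$.

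\begin{remark}\label{rem:corr}
If \eqref{eq:corr} holds for \emph{every} $i\notin\gamma\cup\gamma^*$, then Theorem \ref{thm:fast} holds for all $\kappa$, with constants depending on $\kappa$ and $C_0$. This is proved in Appendix \ref{app:steep}.
\end{remark}

The main difficulty is that a useful swap may be proposed only once in $N$ steps, and many small uphill moves can occur in between. We show that the expected sum of all large downhill moves is at most twice the initial energy. We then count the large downhill moves available at each scale of the missing signal. The iterated logarithm produced by this count cannot be removed, even for nearly orthogonal designs.

\begin{theorem}[Necessity of the iterated logarithm]\label{thm:loglog}
For every $\kappa>1$ there is a $\kappa$-regular sequence on which, with probability at least $1-6p^{-2}$,
\[
\tau_{1/4}\ge(1-o(1))\,N\log\min\{s,\log n\}.
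\]
\end{theorem}

\section{Slow Mixing above the Threshold}

For $\kappa>1$ define
\begin{equation}\label{eq:H}
\sH(\kappa)=\max_{\substack{a,b\ge0\\a^2+b^2=\kappa-1}}\ \frac{(ab-1)_+^2}{(1+a^2)(a+b)^2}.
\end{equation}
The largest value of $ab$ is $(\kappa-1)/2$, so $\sH(\kappa)>0$ exactly when $\kappa>3$. Moreover, $\sH(\kappa)\sim(\kappa-3)^2/32$ as $\kappa\downarrow3$, and $\sH(\kappa)\to1$ as $\kappa\to\infty$.

\begin{theorem}[Upper bound on the exponent]\label{thm:upper}
Let Assumptions \ref{as:bdd} and \ref{as:src} hold with any $\kappa>1$. There are $\varrho_0,C$, depending only on $\kappa$, such that if \eqref{eq:margin} holds with $\varrho\ge\varrho_0$, then with probability at least $1-6p^{-2}$ we have $\pi(\gamma^*)\ge1-p^{-2}$ and
\[
\log\tau_{1/4}\le\{\sH(\kappa)+C\varrho^{-1/2}\}\,\Lambda .
\]
\end{theorem}

\begin{theorem}[Slow mixing]\label{thm:slow}
Fix $\kappa>3$. Each of the following holds, with probability at least $1-6p^{-2}$ over the noise, on some $\kappa$-regular sequence with $\Lambda\asymp n/s^2$.
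\begin{enumerate}
\item[(a)] We have $\log\tau_{1/4}=\{\sH(\kappa)+o(1)\}\Lambda$. The lower bound applies to every Markov chain on $\ccS$ that has stationary law $\pi$ and exchanges $o(s)$ features per step.
\item[(b)] There are a constant $c>0$ and a model $\gamma^\dagger$ with $|\gamma^\dagger\cap\gamma^*|=s/2$ such that the double swap chain, started uniformly on $\ccS$, satisfies
\[
\min_{N\log s\,\le\,t\,\le\,e^{c\Lambda}}\pr(\gamma_t=\gamma^\dagger)\to1 .
\]
\end{enumerate}
\end{theorem}

In part (b), independent chains from random starts agree with one another, although $\pi$ is concentrated on a different model. A diagnostic that compares several chains would wrongly report convergence. The obstruction just above $3$ belongs to the sampler: in the noiseless problem, $\ell_1$ minimization recovers $\beta$ whenever $\delta_{2s}<1/\sqrt2$, that is, $\kappa<3+2\sqrt2$ \citep{caizhang}.

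\begin{remark}
Regular sequences satisfy all hypotheses of the rapid mixing theorem of \citet[Theorem 2]{roy}, so that theorem does not hold as stated. Its proof applies \eqref{eq:corr} to the feature being deleted, whereas the assumption supplies only some feature. Replacing ``some'' by ``every'' restores rapid mixing, with the sharper bound of Remark \ref{rem:corr}. Their results on the exact mechanism are not affected by our examples.
\end{remark}

\section{Conclusion}

The margin and sparse Riesz conditions guarantee rapid mixing of the double swap chain for $\kappa<3$, and fail to do so for every $\kappa>3$. We found the worst-case order of the mixing time in the first case and its exact exponent in the second. These statements concern data drawn from \eqref{eq:model}; they do not give privacy of a stopped chain on arbitrary datasets.

Two questions remain. At $\kappa=3$, Theorem \ref{thm:upper} gives $\log\tau_{1/4}=o(\Lambda)$ as $\varrho\to\infty$, but we do not know whether mixing is polynomial. We also do not know whether tempering, which varies the target distribution, can raise the threshold.

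\appendix

\section{Proof of Main Results}

\subsection{Notation and Supporting Lemmas}\label{app:setup}

Unmarked norms are Euclidean or operator norms. Put $\zeta=\varrho^{-1/2}$. Constants $c,C$ and those in $O(\cdot)$ may depend on $\kappa$, and $\zeta$ is small enough in terms of $\kappa$. By \eqref{eq:margin},
\begin{equation}\label{eq:scales}
\vartheta\beta_{\min}^2\ge\varrho\log p,\qquad \sigma\sqrt{\log p/(n\kappa_+)}\le\zeta\beta_{\min}.
\end{equation}

\paragraph{The noise event.}
Let $\hb\in\bbR^p$ be the least squares fit on $\gamma^*$, and set
\[
G=\frac{\bX^\top\bX}{n\kappa_+},\qquad \xi=\frac{\bX^\top(I-\Phi_{\gamma^*})\bw}{n\kappa_+}.
\]
Note that $\xi$ vanishes on $\gamma^*$. Let $\cE$ be the event that
\[
\frac{\norm{\bX^\top\bw}_\infty}{n\xmax},\qquad \sqrt{\kappa_-}\,\norm{\hb-\beta}_\infty,\qquad \sqrt{\kappa_+}\,\norm\xi_\infty
\]
are all at most $\sigma\sqrt{6\log p/n}$. Each is a maximum of at most $p$ absolute values of $(\sigma/\sqrt n)$-sub-Gaussian variables, so $\pr(\cE)\ge1-6p^{-2}$. We work on $\cE$ from now on. Thus $\norm{\hb-\beta}_\infty$ and $\norm\xi_\infty$ are $O(\zeta)\beta_{\min}$.

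The least squares fit on any $\gamma\in\ccS$ has Euclidean norm at most $\sqrt\kappa\norm\beta+\sqrt s\norm{\bX^\top\bw}_\infty/(n\kappa_-)\le K/\sqrt s$. The $\ell_1$ constraint is therefore inactive. Hence $\pi\propto e^{-U}$, where
\[
U=\vartheta E,\qquad E(\gamma)=\min_{{\rm supp}\,\theta\subseteq\gamma}f(\theta),\qquad
f(\theta)=(\hb-\theta)^\top G(\hb-\theta)-2\xi^\top\theta .
\]
Let $L(\gamma)$ be the same minimum with $\xi$ replaced by zero. Both $E$ and $L$ vanish at $\gamma^*$.

\paragraph{Geometry of a wrong model.}
For $\gamma\in\Omega:=\ccS\setminus\{\gamma^*\}$, write
\[
M=\gamma^*\setminus\gamma,\qquad F=\gamma\setminus\gamma^*,\qquad k=|M|=|F|,\qquad Q=Q(\gamma)=\norm{\hb_M}^2 .
\]
Restrict $G$ and all vectors to $\gamma\cup\gamma^*$, so that $\kappa^{-1}I\preceq G\preceq I$. Let $\theta$ attain $L=L(\gamma)$, and put $v=\hb-\theta$ and $g=Gv$. The normal equations give $g_\gamma=0$. Consequently,
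\begin{equation}\label{eq:basic}
L=g_M^\top\hb_M,\qquad Q/\kappa\le\norm v^2/\kappa\le L\le Q,\qquad \norm g^2\ge L^2/Q .
\end{equation}
Expanding $v^\top(I-G)(\kappa G-I)v\ge0$ and using $\norm v^2\ge Q+\norm{\theta_F}^2$ gives
\begin{equation}\label{eq:key}
\norm{\theta_F}^2\le(\kappa+1)L-\kappa\norm g^2-Q .
\end{equation}

The minimizer for $E(\gamma)$ is $\tilde\theta=\theta+G_{\gamma\gamma}^{-1}\xi_\gamma$, and $E=L-2\xi_F^\top\theta_F-\xi_\gamma^\top G_{\gamma\gamma}^{-1}\xi_\gamma$. Put $\tilde g=G(\hb-\tilde\theta)+\xi$, which vanishes on $\gamma$. Since $\norm{\xi_\gamma}\le\sqrt k\norm\xi_\infty=O(\zeta)\sqrt Q$,
\begin{equation}\label{eq:noise}
\norm{\tilde\theta-\theta}+\norm{\tilde g-g}=O(\zeta)\sqrt Q,\qquad |E-L|=O(\zeta)Q,\qquad \frac Q{2\kappa}\le E\le2Q .
\end{equation}
At most $p^{2k}$ models miss $k$ active features, and each has $U\ge c\varrho k\log p$. For large $\varrho$ this yields
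\begin{equation}\label{eq:mass}
\sum_{\gamma\in\Omega}e^{-U(\gamma)/2}\le p^{-2},\qquad \frac1{\pi(\gamma^*)}\le1+p^{-2}.
\end{equation}

\paragraph{Markov chain facts.}
Stationarity implies, for every set $\mathcal A$ and every $t$,
\begin{equation}\label{eq:stat}
\bP^t(\gamma,\mathcal A)\le\pi(\mathcal A)/\pi(\gamma).
\end{equation}
Let $T$ be the hitting time of $\gamma^*$. If $\pr_\gamma(T>t)\le1/4$, then \eqref{eq:mass} and \eqref{eq:stat} give $\bP^t(\gamma,\gamma^*)\ge\frac34(1-p^{-2})\ge\frac12$. By Doeblin's argument,
\begin{equation}\label{eq:hit}
\max_\gamma\pr_\gamma(T>t)\le1/4\quad\Longrightarrow\quad\tau_\eta\le t\lceil\log_2(1/\eta)\rceil .
\end{equation}
The Dirichlet form is the following sum over unordered pairs of neighbors:
\[
\cD(\phi)=\frac1N\sum_{\{\gamma,\gamma'\}}\min\{\pi(\gamma),\pi(\gamma')\}\{\phi(\gamma)-\phi(\gamma')\}^2 .
\]
Let $\lambda_0$ be the minimum of $\cD(\phi)/\norm\phi_{L^2(\pi)}^2$ over nonzero $\phi$ with $\phi(\gamma^*)=0$. Then $\Gap\ge\lambda_0$. The matrix
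\[
S(\gamma,\gamma')=e^{-U(\gamma)/2}\,\bP(\gamma,\gamma')\,e^{U(\gamma')/2},\qquad \gamma,\gamma'\in\Omega,
\]
is symmetric with nonnegative entries. Its norm is therefore its largest eigenvalue, $\norm S=1-\lambda_0$.

Call a swap $\gamma\to\gamma'$ \emph{steep} if $U(\gamma)-U(\gamma')\ge20\log p$. Let $D(\gamma,\gamma')=U(\gamma)-U(\gamma')$ for steep swaps, and let $D=0$ for all other pairs. The following four lemmas are proved in Appendix \ref{app:aux}.

\begin{lemma}[Supply of steep swaps]\label{lem:steep}
Suppose $\kappa<3$, or that the condition of Remark \ref{rem:corr} holds. For $\gamma\in\Omega$, let $\nu$ be the number of $i\in\gamma^*$ with $\hb_i^2\le Q/(16\kappa^2k)$. Then $\sum_{\gamma'}D(\gamma,\gamma')\ge c\,\vartheta(k+\nu)Q$.
\end{lemma}

\begin{lemma}[Total steep descent]\label{lem:budget}
If every $\gamma\in\Omega$ has a steep swap, then $\lambda_0\ge(1-p^{-2})/N$ and
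\[
\bbE_\gamma\sum_{t<T}D(\gamma_t,\gamma_{t+1})\le2U(\gamma)\qquad\text{for all }\gamma\in\Omega .
\]
\end{lemma}

\begin{lemma}[Barrier height]\label{lem:barrier}
For any $\kappa>1$, each $\gamma\in\Omega$ is joined to $\gamma^*$ by a path of at most $s$ swaps along which $L\le L(\gamma)+\sH(\kappa)Q(\gamma)$.
\end{lemma}

\begin{lemma}[A family of designs]\label{lem:design}
Assume \eqref{eq:regime} and fix $\kappa>1$. Let $n^{-o(1)}/s\le|\beta_j|\le1/s$ on $\gamma^*$. Let $u\in\bbR^p$ satisfy $|\gamma^*\cup{\rm supp}\,u|\le2s$, $\norm u^2\le\kappa-1$ and $\norm u_1\norm u_\infty=O(1)$. Then there are designs $\bX$ such that $(\bX,\beta)$ is $\kappa$-regular and, on $\cE$, uniformly over $\ccS$,
\[
E(\gamma)=L_0(\gamma)+O(n^{-1/10}s^{-2}),\qquad
L_0(\gamma):=\min_{h\in\bbR}\Big\{h^2+\sum_{j\notin\gamma}(\beta_j-hu_j)^2\Big\}.
\]
Moreover, $L_0(\gamma)=\norm{(I-\Phi_\gamma)\bX\beta}^2/n$.
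\end{lemma}

\subsection{Proof of Rapid Mixing (Theorem \ref{thm:fast})}

\paragraph{Spectral gap and lower bound.}
The bound on $\pi(\gamma^*)$ follows from \eqref{eq:mass}. Lemmas \ref{lem:steep} and \ref{lem:budget} give $\Gap\ge(1-p^{-2})/N$. The indicator of $\Omega$ has Dirichlet form at most $\pi(\Omega)/N$ and variance $\pi(\Omega)\pi(\gamma^*)$, so $\Gap\le(1+p^{-2})/N$. The lower bound on $\tau_\eta$ now follows from the standard inequality $\tau_\eta\ge(\Gap^{-1}-1)\log\{1/(2\eta)\}$ for reversible chains \citep[Chapter 12]{lp}.

\paragraph{Counting scales.}
Let $b_1\le\dots\le b_s$ be the values $\hb_j^2$ for $j\in\gamma^*$, and put $B_j=b_1+\dots+b_j$, with $B_0=0$. The \emph{level} of $x>0$ is $\lfloor\log_2(x/b_1)\rfloor$.

The nonempty subset sums of $b_1,\dots,b_j$ occupy at most $2j$ levels. Indeed, they lie in $\bigcup_{i\le j}[b_i,B_i]$. The part of $[b_i,B_i]$ not covered by the preceding interval lies in $[\max\{b_i,B_{i-1}\},B_i]$, whose endpoints differ by a factor of at most two.

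List the levels attained by $Q$ on $\Omega$ as $l_1<l_2<\cdots$. There are at most $2s$ of them. Give $\gamma$ \emph{rank} $q$ if $Q(\gamma)$ has level $l_q$, and give $\gamma^*$ rank zero.

Let $\gamma$ have rank $q\ge1$. A subset sum not exceeding $Q/(16\kappa^2k)$ uses only $b_1,\dots,b_\nu$. Therefore
\[
q\le2\nu+2+\log_2(16\kappa^2k)\le C(k+\nu).
\]
Also $k\ge Q/b_s\ge2^{l_q}b_1/b_s$. Put $\alpha_q=\max\{q,2^{l_q}b_1/b_s\}$, which increases with $q$. By Lemma \ref{lem:steep}, every state $\gamma$ of rank \emph{at least} $q$ satisfies
\begin{equation}\label{eq:drift}
\bbE\{D(\gamma_t,\gamma_{t+1})\mid\gamma_t=\gamma\}\ge c\,\vartheta\,\alpha_q2^{l_q}b_1/N .
\end{equation}

\paragraph{Hitting time.}
Start the chain at a state of rank $q$. By \eqref{eq:noise}, this state has $U\le4\vartheta2^{l_q}b_1$. Lemma \ref{lem:budget} and \eqref{eq:drift} show that the expected time until the rank first falls below $q$ is at most $CN/\alpha_q$. The strong Markov property then gives
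\[
\max_\gamma\bbE_\gamma T\le CN\sum_q\frac1{\alpha_q}.
\]
The terms with $2^{l_q}>b_s/b_1$ sum to at most $2$. Since $b_s/b_1\le4R^2$, the remaining terms have $q\le\min\{2s,3\log(eR)\}$, and each is at most $1/q$. The whole sum is thus at most $C+\log\min\{s,\log(eR)\}$. Markov's inequality and \eqref{eq:hit} complete the proof. \qed

\subsection{Proof of the Upper Bound on the Exponent (Theorem \ref{thm:upper})}

By Lemma \ref{lem:barrier} and \eqref{eq:noise}, each $\gamma$ has a path to $\gamma^*$ of at most $s$ swaps on which $U\le U(\gamma)+W$, where $W=\{\sH(\kappa)+O(\zeta)\}\Lambda$. If $\phi(\gamma^*)=0$, the Cauchy--Schwarz inequality along this path gives
\[
\pi(\gamma)\phi(\gamma)^2\le sNe^W\cD(\phi).
\]
Summing over $\gamma$ yields $\lambda_0^{-1}\le p^ssNe^W$. By \eqref{eq:mass},
\[
\pr_\gamma(T>t)=e^{U(\gamma)/2}\,(S^te^{-U/2})(\gamma)\le e^{U(\gamma)/2}(1-\lambda_0)^t .
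\]
Since $U\le3\Lambda$, \eqref{eq:hit} gives $\tau_{1/4}\le C(1+\Lambda)p^ssNe^W$. Finally, $\Lambda\ge\varrho s\log p$ by \eqref{eq:scales}, so the logarithm of the factor in front of $e^W$ is $O(\zeta)\Lambda$. \qed

\subsection{Proof of Slow Mixing (Theorem \ref{thm:slow})}\label{app:slow}

We first record two facts about the designs of Lemma \ref{lem:design}. In the examples, constants may also depend on $\varepsilon$ and $\sigma$. The minimizer in $L_0(\gamma)$ and the \emph{weight} of feature $j$ at $\gamma$ are
\[
h_\gamma=\frac{\sum_{j\notin\gamma}u_j\beta_j}{1+\sum_{j\notin\gamma}u_j^2},\qquad \omega_j(\gamma)=(\beta_j-h_\gamma u_j)^2 .
\]
For $\gamma'=\gamma\cup\{j\}\setminus\{i\}$, inserting each minimizer into the other problem gives
\begin{equation}\label{eq:weights}
\omega_i(\gamma')-\omega_j(\gamma')\ \le\ L_0(\gamma')-L_0(\gamma)\ \le\ \omega_i(\gamma)-\omega_j(\gamma).
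\end{equation}
Next, $\Delta_K\asymp s$, so
\begin{equation}\label{eq:cold}
\vartheta s^{-2}\asymp n/s^3\ge n^{1/5}s\log p .
\end{equation}
Call a swap \emph{downhill} or \emph{uphill} if it lowers or raises $L_0$, respectively, by at least $n^{-1/20}s^{-2}$. For large $s$, downhill swaps are always accepted, and uphill swaps are accepted with probability at most $p^{-10}$.

\paragraph{Part (a).}
Let $(a,b)$ attain \eqref{eq:H}, so that $ab>1$. Choose $\gamma^\dagger\in\ccS$ disjoint from $\gamma^*$. Set $\beta_j=1/s$ and $u_j=a/\sqrt s$ on $\gamma^*$. Set $u_j=b/\sqrt s$ on $\gamma^\dagger$, and $u_j=0$ elsewhere. Lemma \ref{lem:design} applies, and $\Lambda=\vartheta/s\asymp n/s^2$.

A model containing $xs$ active features misses at least $xs$ features of $\gamma^\dagger$. After rescaling $h$, this gives $L_0(\gamma)\ge\ell(x)/s$, where
\[
\ell(x)=\min_h\{h^2+(1-x)(1-ah)^2+xb^2h^2\}.
\]
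Equality holds at $\gamma^\dagger$, and $\ell(0)=1/(1+a^2)$. At $x^*=(ab-1)/\{b(a+b)\}\in(0,1)$, the minimizer is $h=1/(a+b)$. Hence
\begin{equation}\label{eq:ident}
\ell(x^*)-\ell(0)=\frac{1+b^2}{(a+b)^2}-\frac1{1+a^2}=\frac{(ab-1)^2}{(1+a^2)(a+b)^2},
\end{equation}
which equals $\sH(\kappa)$.

Consider a chain that exchanges at most $s'=o(s)$ features per step. To go from $\gamma^\dagger$ to $\gamma^*$, it must visit a model with $|x-x^*|\le s'/s$. By \eqref{eq:stat} and the continuity of $\ell$, it does so within $t$ steps with probability at most
\[
t\,p^s\exp[-\{\sH(\kappa)-o(1)\}\Lambda].
\]
Here $s\log p=o(\Lambda)$ and $\pi(\gamma^*)\to1$. This proves the lower bound, and Theorem \ref{thm:upper} gives the matching upper bound for the double swap chain.

\paragraph{Part (b): construction.}
We add large active features whose absence makes a block of decoys attractive. Put $m=s/2$ and take disjoint sets $V_1,V_2,V_3$ of size $m$. Let $\gamma^*=V_1\cup V_3$ and $\gamma^\dagger=V_2\cup V_3$.

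Since $\kappa>3$, we can choose constants $a>1$, $\delta>0$ and $y_0\in(0,1/2)$ with
\[
1+2a^2+\delta^2\le\kappa,\qquad \delta(a+\delta)\le1/2,\qquad c_1:=a^2(1-2y_0)-1>0 .
\]
Put $x_0=e^{-5/y_0}$. Choose a constant $\Gamma\ge2a(a+\delta)$ with $(2a\delta\Gamma-\delta^2)x_0\ge2a^2$, and let $\mu=1/(\Gamma s)$. Define
\[
(\beta_j,\sqrt m\,u_j)=(\mu,a)\text{ on }V_1,\qquad(0,a)\text{ on }V_2,\qquad(\Gamma\mu,\delta)\text{ on }V_3,
\]
with both entries zero elsewhere. Lemma \ref{lem:design} applies, and $\Lambda\asymp n/s^2$.

Let $x_l$ be the fraction of $V_l$ missing from $\gamma$, for $l=1,2,3$. The weights on $V_1,V_2,V_3$ are $\mu^2(1-az)^2$, $\mu^2a^2z^2$ and $\mu^2(\Gamma-\delta z)^2$, where
\[
z=\frac{ax_1+\delta\Gamma x_3}{1+a^2(x_1+x_2)+\delta^2x_3}.
\]
All other weights vanish. Since $0\le(a+\delta)z\le(a+\delta)(a+\delta\Gamma)\le\Gamma$, the weight on $V_3$ is at least the weight on $V_2$. The weight on $V_2$ exceeds the weight on $V_1$ by
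\begin{equation}\label{eq:lure}
\mu^2(2az-1)=\mu^2\,\frac{a^2(x_1-x_2)+(2a\delta\Gamma-\delta^2)x_3-1}{1+a^2(x_1+x_2)+\delta^2x_3}.
\end{equation}

Let $Y=|\gamma^\dagger\setminus\gamma|$, so that $x_1\ge1-Y/m$ and $x_2\le Y/m$. Call $\gamma$ \emph{attracted} if $Y\le y_0m$ or $x_3\ge x_0$. In either case the numerator in \eqref{eq:lure} is at least $c_1$. One swap changes this numerator by $O(1/m)$, and the denominator is at most $\kappa$. Thus, at an attracted state and at each of its neighbors, every feature of $\gamma^\dagger$ outweighs every other feature by at least $c/s^2$. By \eqref{eq:weights}, from an attracted state every swap that decreases $Y$ lowers $L_0$ by at least $c/s^2$, and every swap that increases $Y$ raises $L_0$ by at least $c/s^2$.

\paragraph{Part (b): reaching $\gamma^\dagger$.}
Couple the chain to an idealized chain that uses the same randomness, but always accepts swaps that decrease $Y$ and always rejects swaps that increase $Y$. In the idealized chain, $Y$ falls by one with probability $Y^2/N$ at each step.

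The time until $Y\le y_0m$ is then a sum of independent geometric variables, given the initial state. Its mean is at most $(1+o(1))N/(y_0m)$ and its variance is $O(N^2/m^3)$. With probability $1-o(1)$, it is less than $t_0=4(p-s)/y_0$. The time until $Y=0$ has mean at most $2N$, so it is at most $N\log s$ with probability $1-o(1)$.

Let $Z$ count the features of $V_3$ that were absent initially and have not yet been proposed for insertion. Since $s^2/p\to0$, initially $Z=m$ with probability $1-o(1)$. At each step, $Z$ falls by one with probability $Z/(p-s)$. The time it takes to fall from $m$ to below $x_0m$ has mean $(5+o(1))(p-s)/y_0$ and variance $O(p^2/m)$. With probability $1-o(1)$, therefore, $x_3\ge Z/m\ge x_0$ up to time $t_0$.

On these events the idealized chain is attracted at all times. While it is attracted, the two chains separate with probability at most $p^{-10}$ per step. So the true chain hits $\gamma^\dagger$ by time $N\log s$ with probability $1-o(1)$.

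\paragraph{Part (b): remaining at $\gamma^\dagger$.}
Suppose $1\le Y\le y_0m$. Descending to $\gamma^\dagger$ one swap at a time shows that $L_0(\gamma)\ge L_0(\gamma^\dagger)+cY/s^2$. Hence $\pi(\gamma)/\pi(\gamma^\dagger)\le\exp(-c'Yn/s^3)$.

Apply \eqref{eq:stat} from $\gamma^\dagger$. For small enough $c''>0$, the chain reaches $Y=\lfloor y_0m\rfloor$ within $e^{c''\Lambda}$ steps with probability $o(1)$. At any given time, it has $1\le Y\le y_0m$ with probability at most $p^se^{-c'n/s^3}$, which is $o(1)$ by \eqref{eq:cold}. The strong Markov property at the hitting time of $\gamma^\dagger$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:loglog}}

Let $J=\min\{s,\lfloor\log n/(\log\log n)^2\rfloor\}$. Then $J\to\infty$, $J^J=n^{o(1)}$ and $\log J\sim\log\min\{s,\log n\}$. Take $\gamma^*=[s]$ and choose $J$ inactive features as decoys. Set
\[
(\beta_j,u_j)=\big(J^{-3(J+1-j)}/s,\ 1/J\big)\quad(j\le J),\qquad
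(\beta_j,u_j)=(1/s,\ 0)\quad(J<j\le s).
\]
Set $u_j=2/J$ on the decoys and $u_j=0$ elsewhere. Since $\norm u^2=5/J\to0$, Lemma \ref{lem:design} applies. We use the terminology of Appendix \ref{app:slow}.

For $0\le k\le J$, let $\ccS_k$ consist of the models formed by $\{k+1,\dots,s\}$ and $k$ decoys. At any model whose largest missing active index is $k\in[J]$, we have $h_\gamma=(1+o(1))\beta_k/J$. Up to factors $1+o(1)$, uniformly in $k$, the weights at such a model are
\[
\beta_k^2\text{ for feature }k,\qquad 4\beta_k^2/J^4\text{ for a decoy},\qquad \beta_k^2/J^4\text{ for a feature }j<k .
\]
The other inactive features have weight zero. Also $\beta_k^2/J^4\ge n^{-o(1)}s^{-2}$. The swaps from $\ccS_k$ fall into four classes.
\begin{itemize}
\item Replacing a decoy by feature $k$ is downhill by \eqref{eq:weights}. There are $k$ such swaps, and they lead to $\ccS_{k-1}$.
\item Replacing a decoy by another decoy keeps the chain in $\ccS_k$.
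\item Replacing a decoy by any other feature is uphill, by the left inequality in \eqref{eq:weights}.
\item Removing an active feature is uphill, since it raises $L_0$ from at most $2\beta_k^2$ to at least $J^6\beta_k^2/\kappa$.
\end{itemize}

Start in $\ccS_J$. With probability $1-o(1)$, no uphill swap is accepted in the first $N\log J$ steps. For the chain that rejects all uphill swaps, $T$ is a sum of independent geometric variables with means $N/k$, $1\le k\le J$. This sum has mean at least $N\log J$ and variance at most $2N^2$. Chebyshev's inequality gives $T\ge(1-o(1))N\log J$ with probability $1-o(1)$. Since $\pi(\gamma^*)\to1$, the theorem follows. \qed

\section{Proof of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:steep}}\label{app:steep}

For $i\in\gamma$ and $j\in M$, write $\gamma^{ij}=\gamma\cup\{j\}\setminus\{i\}$. Let $d=\tilde g_je_j-\tilde\theta_ie_i$, so that $\tilde\theta+d$ is supported on $\gamma^{ij}$. Since $G\preceq I$ and $\tilde g_i=0$,
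\[
E(\gamma^{ij})\le f(\tilde\theta+d)\le E(\gamma)-2\tilde g^\top d+\norm d^2=E(\gamma)-\tilde g_j^2+\tilde\theta_i^2 .
\]
Every swap satisfies $D(\gamma,\gamma')\ge U(\gamma)-U(\gamma')-20\log p$, and $k\log p=O(\zeta^2)\vartheta Q$ by \eqref{eq:scales}. Therefore, for each $i\in\gamma$,
\begin{equation}\label{eq:row}
\sum_{j\in M}D(\gamma,\gamma^{ij})\ge\vartheta\{\norm{\tilde g}^2-k\tilde\theta_i^2-O(\zeta^2)Q\}.
\end{equation}
By \eqref{eq:basic} and \eqref{eq:noise}, we also have $\norm{\tilde g}^2\ge Q/(2\kappa^2)$ and $\norm{\hb-\tilde\theta}^2\le2\kappa Q$.

\paragraph{Removing a spurious feature when $\kappa<3$.}
We have $L\le\norm g\sqrt Q\le\norm g^2+Q/4$. Substituting into \eqref{eq:key} gives
\[
\norm g^2-\norm{\theta_F}^2\ge\frac{3-\kappa}4\,Q .
\]
Sum \eqref{eq:row} over $i\in F$ and use \eqref{eq:noise}. These swaps contribute at least $\vartheta kQ\{(3-\kappa)/4-O(\zeta)\}\ge c\vartheta kQ$.

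\paragraph{Removing a spurious feature under Remark \ref{rem:corr}.}
Here constants may depend on $C_0$. For $j\in M$, let $\theta^j$ be the least squares fit of $\by$ on $\gamma\cup\{j\}$. Adding $j$ and then deleting $i$ shows that $E(\gamma)-E(\gamma^{ij})\ge\tilde g_j^2-(\theta_i^j)^2$. Split $\theta^j_F$ into three parts according to
\[
\by=\bX\beta+\bX(\hb-\beta)+(I-\Phi_{\gamma^*})\bw .
\]
For $i\in F$, \eqref{eq:corr} and H\"older's inequality give $\norm{(\Phi_{\gamma\cup\{j\}}-\Phi_{\gamma^{ij}})\bX\beta}^2\le C_0\sigma^2\log p$; the left side is zero if $\gamma^{ij}=\gamma^*$. Each coordinate of the first part therefore has square at most $C_0\sigma^2\log p/(n\kappa_-)$. The second part depends only on $(\hb-\beta)_M$ and has norm at most $\sqrt\kappa\norm{(\hb-\beta)_M}$. The third has norm at most $\kappa\norm{\xi_F}$. Thus $\norm{\theta_F^j}^2=O(\zeta^2)Q$, and the swaps with $i\in F$ again contribute at least $c\vartheta kQ$.

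\paragraph{Removing a small active feature.}
Among the $\nu$ indices counted in the lemma, at most $k$ lie outside $\gamma$. At most $32\kappa^3k$ of them have $(\hb_i-\tilde\theta_i)^2>Q/(16\kappa^2k)$. Every remaining index has $k\tilde\theta_i^2\le Q/(4\kappa^2)$, and so contributes at least $\vartheta Q/(8\kappa^2)$ by \eqref{eq:row}.

In total, $\sum_{\gamma'}D(\gamma,\gamma')\ge c\vartheta Q\{k+(\nu-Ck)_+\}\ge c'\vartheta Q(k+\nu)$. \qed

\subsection{Proof of Lemma \ref{lem:budget}}

Choose a steep swap $\gamma\to\gamma^+$ for each $\gamma\in\Omega$. These edges are distinct, and $\pi(\gamma)\le p^{-20}\pi(\gamma^+)$. Each state has $N$ neighbors, so
\[
\sum_{\gamma\in\Omega}\pi(\gamma)\phi(\gamma^+)^2\le Np^{-20}\norm\phi_{L^2(\pi)}^2\le p^{-18}\norm\phi_{L^2(\pi)}^2 .
\]
If $\phi(\gamma^*)=0$, the triangle inequality gives
\[
N\cD(\phi)\ge\sum_{\gamma\in\Omega}\pi(\gamma)\{\phi(\gamma)-\phi(\gamma^+)\}^2\ge(1-p^{-9})^2\norm\phi_{L^2(\pi)}^2 .
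\]
This proves the bound on $\lambda_0$.

Define $\widetilde S(\gamma,\gamma')=S(\gamma,\gamma')e^{D(\gamma,\gamma')/4}$ on $\Omega$. It differs from $S$ only at steep swaps, where it equals $e^{-D/4}/N\le p^{-5}/N$. The nonnegative matrix $\widetilde S-S$ thus has row and column sums at most $p^{-5}$. It follows that
\[
\norm{\widetilde S}\le1-\lambda_0+p^{-5}\le1-\frac1{2N}.
\]
For $\gamma\in\Omega$, let $\psi(\gamma)=e^{-U(\gamma)/2}\bP(\gamma,\gamma^*)e^{D(\gamma,\gamma^*)/4}$. Then $\psi\le e^{-U/4}/N$, so $\norm\psi\le1/(pN)$ by \eqref{eq:mass}. Summing over the possible values of $T$,
\[
\bbE_\gamma\exp\Big\{\frac14\sum_{t<T}D(\gamma_t,\gamma_{t+1})\Big\}
=e^{U(\gamma)/2}\sum_{t\ge0}(\widetilde S^t\psi)(\gamma)\le e^{U(\gamma)/2}\,\frac{2N}{pN}\le e^{U(\gamma)/2}.
\]
Jensen's inequality gives the second claim. \qed

\subsection{Proof of Lemma \ref{lem:barrier}}

We keep the notation of Appendix \ref{app:setup} and work within $V=\gamma\cup\gamma^*$. Fix $t\in\bbR$ and put $z=\hb-t(v-g)$. For a model $\gamma'\subseteq V$, use the restriction of $z$ to $\gamma'$ as a trial coefficient vector. Its error is $tv+d$, where $d=z_{V\setminus\gamma'}-tg$ and restrictions are padded with zeros. Since $G\preceq I$,
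\[
L(\gamma')\le t^2L+2t\,g^\top d+\norm d^2=t^2(L-\norm g^2)+\sum_{j\in V\setminus\gamma'}z_j^2=:\Psi(\gamma').
\]

Move from $\gamma$ to $\gamma^*$ by inserting the features of $M$ in decreasing order of $z_j^2$ and deleting those of $F$ in increasing order of $z_i^2$. The increments $z_i^2-z_j^2$ of $\Psi$ are then nondecreasing. So $\Psi$ is convex along the path, and $L\le\max\{\Psi(\gamma),\Psi(\gamma^*)\}$ at every step.

It remains to choose $t$. By \eqref{eq:basic}, we may write $L=Q/(1+a^2)$ with $0\le a\le\sqrt{\kappa-1}$. Let $b=\sqrt{\kappa-1-a^2}$. Since $z_M=(1-t)\hb_M+tg_M$,
\[
\Psi(\gamma)=L+(1-t)^2(Q-L)=L+Q\,\frac{a^2(1-t)^2}{1+a^2}.
\]
Since $z_F=t\theta_F$, inequality \eqref{eq:key} and $\norm g^2\ge L^2/Q$ give
\[
\Psi(\gamma^*)=t^2(L-\norm g^2+\norm{\theta_F}^2)
\le t^2\Big\{(\kappa+2)L-(\kappa+1)\frac{L^2}Q-Q\Big\}=t^2Q\,\frac{a^2(1+b^2)}{(1+a^2)^2}.
\]
If $ab\le1$, take $t=1$, and both endpoint values are at most $L$. If $ab>1$, take $t=(1+a^2)/\{a(a+b)\}$. Then
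\[
\Psi(\gamma)=L+Q\,\frac{(ab-1)^2}{(1+a^2)(a+b)^2},\qquad \Psi(\gamma^*)\le Q\,\frac{1+b^2}{(a+b)^2}.
\]
The two right sides are equal by the algebraic identity in \eqref{eq:ident}, and they are at most $L+\sH(\kappa)Q$. \qed

\subsection{Proof of Lemma \ref{lem:design}}

\paragraph{The design.}
Let $V=\gamma^*\cup{\rm supp}\,u$ and $G_0=(I+u_Vu_V^\top)^{-1}$. The eigenvalues of $G_0$ lie in $[1/\kappa,1]$, and $G_0^{1/2}=I-c_0u_Vu_V^\top$ with $0\le c_0\le1/2$. Let $Z_0$ consist of $|V|$ columns of a Hadamard matrix of order $n/2$.

Since $s\log p=o(n)$, there is an $(n/2)\times(p-|V|)$ sign matrix $Z_1$ such that the Gram matrix of any $2s$ columns, divided by $n/2$, has eigenvalues $1+o(1)$ uniformly \citep{bddw}. Define
\[
\bX_V=\begin{pmatrix}Z_0\\Z_0\end{pmatrix}G_0^{1/2},\qquad
\bX_{V^c}=\kappa^{-1/4}\begin{pmatrix}Z_1\\-Z_1\end{pmatrix}.
\]

\paragraph{Regularity.}
The two blocks are orthogonal and $\bX_V^\top\bX_V/n=G_0$, so Assumption \ref{as:src} holds for large $s$. The entries of $\bX$ are at most $1+\norm u_1\norm u_\infty/2$ in absolute value. Hence Assumption \ref{as:bdd} holds with a constant $\xmax$ and $r=\xmax+\sigma$. We have $\mathfrak m_*\ge n^{-o(1)}s^{-2}$ and $\Delta_K\asymp s$, so \eqref{eq:margin} holds with $\varrho\to\infty$.

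Given $\gamma$, pick $i\notin V\cup\gamma$. The vector $(I-\Phi_\gamma)\bX_i$ is nonzero and lies in the span of $\bX_{V^c}$. It is orthogonal to every active column, so the left side of \eqref{eq:corr} is zero.

\paragraph{The energy.}
Let $O=V\setminus\gamma$. The Schur complement of $G_0$ onto $O$ is the inverse of the $O$-block of $G_0^{-1}$. The columns outside $V$ are orthogonal to $\bX_V$, so
\[
\frac{\norm{(I-\Phi_\gamma)\bX\beta}^2}n=\beta_O^\top(I+u_Ou_O^\top)^{-1}\beta_O
=\norm{\beta_O}^2-\frac{(u_O^\top\beta_O)^2}{1+\norm{u_O}^2}=L_0(\gamma).
\]
Finally, put $\chi=\sqrt{2\kappa s}\,\norm{\bX^\top\bw}_\infty/n$. For $\theta$ supported on $\gamma$, let $x=\norm{\bX(\beta-\theta)}/\sqrt n$. Then $(\norm{\by-\bX\theta}^2-\norm\bw^2)/n$ lies between $x^2-2\chi x$ and $x^2+2\chi x$. Its minimum over $\theta$ therefore differs from $L_0(\gamma)$ by at most $2\chi\sqrt{L_0(\gamma)}+\chi^2$.

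Since $L_0\le\norm\beta^2\le1/s$, this error is $O(\sqrt{\log p/n})=O(n^{-1/10}s^{-2})$ on $\cE$, by \eqref{eq:regime}. Subtracting the corresponding minimum for $\gamma^*$ gives the claim about $E$. \qed

\end{document}
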